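\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\Rep}{\operatorname{Rep}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}
\title{Invariant projections of matricial circular systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matricial circular systems are limits of blocks of Gaussian random matrices, and they can be viewed as representations of quivers. We show that their invariant projections obey Schofield's theory of general representations. If the quiver is acyclic and the system generates a II$_1$ factor, then this factor contains invariant projections of all dimension vectors in the interior of the asymptotic Schofield region, and of none outside this region. For instance, for $m\geq 2$ free circular operators $c_j$, the equations $pc_jq=0$ can be solved by projections $p,q\in W^*(c_1,\ldots,c_m)$ of any common trace smaller than $2/(m+2)$, and this constant is sharp. For any quiver and any operators in a Connes-embeddable II$_1$ factor with separable predual, every vector of the region is attained in the ultrapower.
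\end{abstract}

\maketitle

\section{Introduction}

Voiculescu showed that large independent Gaussian random matrices are described by free circular operators \cite{V1}. Non-constant variances were treated by Shlyakhtenko \cite{Sh}, and Lenczewski realized the limits of the individual rectangular blocks as {\it matricial circular systems} $\zeta_{p,q}(u)$ \cite{L}. These results concern moments. We ask whether the limit operators also retain the geometry of the blocks, namely their common invariant subspaces.

A family of blocks is a representation of a quiver $Q$, with an arrow $q\to p$ for each block in position $(p,q)$. The dimensions of the invariant subspaces of a general representation, and hence of Gaussian blocks, were determined by Schofield \cite{S}. For blocks of asymptotic dimensions $d=(d_1,\ldots,d_r)$, his criterion defines a closed region $\E(d)\subset\mathbb{R}^r$. The subspaces are obtained from algebraic geometry, with no control over their dependence on the matrices as the size grows. They give projections in an ultraproduct of matrix algebras, but not in the algebra generated by the limit operators, or even in its ultrapower.

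Two cases have been studied in finite von Neumann algebras. The first is that of one loop, that is, of a single operator. Dykema and Haagerup constructed invariant projections of the circular operator \cite{DH}, and Haagerup and Schultz did so for all operators whose Brown measure is not a point mass \cite{HS}. In the ultrapower, invariant projections always exist \cite{FH}, whereas in the factor itself there may be no non-trivial ones \cite{O}. The second case is that of three flags. Bercovici, Collins, Dykema, Li and Timotin solved all Schubert problems with intersection number one in every finite factor, using lattice polynomials \cite{BCDLT}. For a general quiver, neither spectral subspaces nor such explicit formulas are available.

Our main results are the following. All asymptotic dimensions are assumed to be positive, and we work in the tracial setting.
\begin{enumerate}
\item
Let $Q$ be acyclic, and suppose that a matricial circular system of type $Q$ with positive variances generates a II$_1$ factor $N$. Then
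$$
\Int\E(d)\subseteq\{\dim P: P\in N\ \text{is an invariant projection}\}\subseteq\E(d).
$$
The same holds for every system of type $Q$ which generates a II$_1$ factor and has finite microstates free entropy (Theorem \ref{main}).
\item
Let $c_1,\ldots,c_m$ be free circular operators, where $m\geq2$, and let $0<\alpha,\beta<1$. There are projections $p,q\in W^*(c_1,\ldots,c_m)$ of traces $\alpha,\beta$ with $pc_jq=0$ for all $j$ whenever
$$
\alpha(1-\alpha)+\beta(1-\beta)>m\alpha\beta,
$$
and there are none if the strict inequality is reversed (Corollary \ref{kron}). For $\alpha=\beta$ the threshold is $2/(m+2)$, whereas counting dimensions of kernels gives only $1/(m+1)$.
\item
Let $Q$ be any quiver and let $M$ be a Connes-embeddable II$_1$ factor with separable predual. Then {\it every} system of type $Q$ and dimension $d$ in $M$ has invariant projections in $M^\omega$ of all dimensions in $\E(d)$. If $Q$ is acyclic, interior points are attained by projections in $M$ which are almost invariant in the operator norm (Theorem \ref{arb}).
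\end{enumerate}
We do not decide which boundary points of $\E(d)$ are attained in (1), nor whether embeddability is needed in (3).

Free entropy is usually applied to exclude structure in a von Neumann algebra, as in \cite{V2}. Here it serves to construct projections. We minimize the defect of invariance and show that some minimizer cuts the system into blocks which still have finite entropy. The reason is that the equations are holomorphic, so the Hessian at a minimum is dominated by its Levi form. The linearized equation for such blocks has so many solutions that a non-zero defect could be decreased. A second variational argument then leads from the ultrapower to the factor. Our use of the Hessian goes back to Bott's proof of the Lefschetz theorem \cite{B}, and related descent methods for random equations appear in \cite{MS}. The final iteration is in the spirit of Nash \cite{N}.

Section 2 contains the facts on quivers which we need. In Section 3, we define systems of finite entropy and prove the second inclusion in (1). The linearized equation is studied in Section 4. Invariant projections are constructed in the ultrapower in Section 5 and in the factor in Section 6. Section 7 is devoted to arbitrary systems and to free circular operators.

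\section{Quivers and dimension vectors}

A {\it quiver} $Q$ has vertices $[r]=\{1,\ldots,r\}$ and finitely many arrows $a:s(a)\to t(a)$. It is {\it acyclic} if it has no oriented cycles, loops included. Von Neumann algebras carry a faithful normal finite trace $\tau$, normalized unless stated otherwise. The rank of an operator is the trace of its support. Inequalities between vectors, strict or not, are meant in every coordinate, and $|\alpha|=\sum_i|\alpha_i|$.

\begin{Definition}
{\rm A {\it system of type $Q$} in $N$ consists of projections $F_1,\ldots,F_r$ with sum $1$ and operators $x_a\in F_{t(a)}NF_{s(a)}$. Its {\it dimension} is $d=(\tau(F_i))_i$. A projection $P$ is {\it graded} if it commutes with all $F_i$, and we then write
$$
P_i=PF_i,\qquad P_i^\perp=F_i-P_i,\qquad \dim P=(\tau(P_i))_i .
$$
It is {\it invariant} if it is graded and $R_a(P):=P^\perp x_aP$ vanishes for all $a$.}
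\end{Definition}

The projections $F_i$ are always counted among the generators of a system. Let us recall the matrix case, in which dimensions are integer vectors.
\begin{enumerate}
\item
Let $\Rep(d)$ be the space of matrix systems of dimension $d$. We write $e\hookrightarrow d$ if each of them has an invariant subspace of dimension $e$. Having such a subspace is a Zariski closed condition. Thus a general system has one only if $e\hookrightarrow d$.
\item
For $U\in\Rep(\alpha)$ and $W\in\Rep(\beta)$, consider the linear map
$$
L_{U,W}:(X_i)_i\mapsto (W_aX_{s(a)}-X_{t(a)}U_a)_a,
$$
where $X_i$ is a $\beta_i\times\alpha_i$ matrix. Its index is the Euler form
$$
\langle\alpha,\beta\rangle=\sum_i\alpha_i\beta_i-\sum_a\alpha_{s(a)}\beta_{t(a)} .
$$
The least possible dimension of its cokernel is denoted by $\ext(\alpha,\beta)$.
\item
By \cite[Theorems 3.3 and 5.4]{S}, see also \cite{CB}, we have $\alpha\hookrightarrow\alpha+\beta$ if and only if $\ext(\alpha,\beta)=0$. Moreover,
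\begin{equation}\label{sch}
\ext(\alpha,\beta)=\max_{\alpha'}\,(-\langle\alpha',\beta\rangle)
=\max_{\beta'}\,(-\langle\alpha,\beta'\rangle)
=\max_{\alpha',\beta'}\,(-\langle\alpha',\beta'\rangle),
\end{equation}
where $\alpha'\hookrightarrow\alpha$ and $\beta-\beta'\hookrightarrow\beta$. This determines $\ext$ recursively.
\item
Deleting a basis vector replaces $L_{U,W}$ by a submatrix, and so it changes $\ext$ by $O(|\alpha|+|\beta|)$. Direct sums show that $\ext$ is subadditive in each variable. Hence, for non-negative real vectors, the limit
$$
\ext_\infty(\alpha,\beta)=\lim_{n\to\infty}n^{-2}\ext(\alpha_n,\beta_n),
\qquad \alpha_n/n\to\alpha,\quad\beta_n/n\to\beta,
$$
exists, does not depend on the sequences, and is continuous.
\end{enumerate}

\begin{Definition}
{\rm The {\it asymptotic Schofield region} of $d$ is
$$
\E(d)=\{e\in\mathbb{R}^r: 0\leq e\leq d,\ \ext_\infty(e,d-e)=0\}.
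$$
Its interior in $\mathbb{R}^r$ is denoted by $\Int\E(d)$.}
\end{Definition}

Taking adjoints shows that the region of the reversed quiver is $d-\E(d)$.

\begin{Lemma}\label{witness}
For integer vectors $0\leq e\leq d$, there is $e'\hookrightarrow e$ such that $\langle e',d-e'\rangle=-\ext(e,d-e)$.
\end{Lemma}
{\it Proof.}
Among the vectors $e'\hookrightarrow e$ which maximize $-\langle e',d-e\rangle$, choose one with the largest $|e'|$. If a general system in $\Rep(e)$ has two invariant subspaces of dimension $e'$, then their sum and intersection are also maximizers, by linearity. Hence the two subspaces coincide. The pairs consisting of a system and an invariant subspace of dimension $e'$ form a vector bundle over a product of Grassmannians, of dimension $\dim\Rep(e)+\langle e',e-e'\rangle$. Its projection onto $\Rep(e)$ is generically one-to-one, so $\langle e',e-e'\rangle=0$. Now use (\ref{sch}).
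\hfill $\blacksquare$\\

In the rest of this section $Q$ is acyclic. We can then define a vector $\theta$ by
$$
\theta_i=1+\sum_{t(a)=i}\theta_{s(a)},
$$
and we have $\langle\theta,\beta\rangle=|\beta|$ for $\beta\geq0$.

\begin{Lemma}\label{integer}
Let $d_n$ be non-negative integer vectors with $d_n/n\to d$. Then $e\in\E(d)$ if and only if there are $e_n\hookrightarrow d_n$ with $e_n/n\to e$.
\end{Lemma}
{\it Proof.}
Sufficiency is clear. If $e\in\E(d)$, write $d_n=\alpha+\beta$ with $\alpha/n\to e$, and take a positive integer $m=o(n)$ with $\ext(\alpha,\beta)\leq m^2$. Among the vectors $\beta'$ with $\beta-\beta'\hookrightarrow\beta$, choose one which maximizes
$$
-\langle\alpha+m\theta,\beta'\rangle=-\langle\alpha,\beta'\rangle-m|\beta'| .
$$
The maximum is non-negative, so $|\beta'|\leq m$ by (\ref{sch}). Maximality, transitivity of $\hookrightarrow$ and (\ref{sch}) give $\ext(\alpha+m\theta,\beta-\beta')=0$. Add the zero system of dimension $m\theta-\beta'\geq0$ to a general system of dimension $d_n$. The sum has an invariant subspace of dimension $\alpha+m\theta$. Its intersection with the original space has a dimension $e_n$ between $\alpha$ and $\alpha+m\theta$, and $e_n\hookrightarrow d_n$.
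\hfill $\blacksquare$

\begin{Lemma}\label{enlarge}
Let $P$ be a graded projection of dimension $e$ for a system in a {\rm II}$_1$ factor. Suppose that $\sum_a\rank R_a(P)\leq\delta$ and
$$
\beta_i\geq\delta+\sum_{t(a)=i}\beta_{s(a)}\qquad\text{for all } i .
$$
Then there is an invariant projection $P'\geq P$ of dimension $\min(e+\beta,d)$. In particular, one can take $\beta=\delta\theta$. The same holds for matrices and integer vectors.
\end{Lemma}
{\it Proof.}
Number the vertices so that $s(a)<t(a)$, and proceed by induction on $i$. The join of $P_i$ and the ranges of $R_a(P)$ and $x_a(P'_{s(a)}-P_{s(a)})$, where $t(a)=i$, has trace at most $e_i+\beta_i$. Enlarge it to a projection $P_i'\leq F_i$ of the required trace.
\hfill $\blacksquare$

\begin{Lemma}\label{region}
Let $d>0$.
\begin{enumerate}
\item If $e\in\E(d)$, $\delta>0$ and $e+\delta\theta<d$, then $e+\delta\theta\in\Int\E(d)$.
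\item The region $\E(d)$ is the closure of its interior.
\item If $e\in\Int\E(d)$, then $\ext_\infty(e-\delta\theta,d-e)=0$ for small $\delta>0$.
\end{enumerate}
\end{Lemma}
{\it Proof.}
By Lemmas \ref{integer} and \ref{enlarge}, we have $\min(e+\beta,d)\in\E(d)$ whenever $e\in\E(d)$ and $\beta_i>\sum_{t(a)=i}\beta_{s(a)}$ for all $i$. This is an open condition on $\beta$, which proves (1). The same observation for the reversed quiver shows that the vectors $e<d$ are dense in $\E(d)$, so (2) follows from (1). Finally, Lemma \ref{enlarge} with $P=0$ gives $m\theta\hookrightarrow\beta+m\theta$ for integer $m\geq0$ and $\beta\geq0$. Thus $\ext(\alpha,\beta)\leq\ext(\alpha,\beta+m\theta)$ by (\ref{sch}), and (3) holds as soon as $e-\delta\theta\in\E(d)$.
\hfill $\blacksquare$

\section{Systems of finite entropy}

In this section and the next, traces need not be normalized and some $d_i$ may vanish. The {\it law} of a tuple is the collection of its joint *-moments with the $F_i$, and laws carry the topology of pointwise convergence. For matrices of size of order $n$ we use the trace $n^{-1}{\rm Tr}$ and the corresponding norm $\|\cdot\|_2$. We write $\gamma_n$ for the {\it standard} Gaussian measure, under which the entries are independent centered complex Gaussian variables of variance $1/n$. We fix a free ultrafilter $\omega$ on $\mathbb{N}$.

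\begin{Definition}\label{fe}
{\rm A system $x$ has {\it finite entropy in $N$} if there are integer vectors $d_n$ with $d_n/n\to d$ and constants $K,C$ such that
$$
\limsup_{n\to\infty}n^{-2}\log\gamma_n(\Gamma_n(\mathcal{O}))\geq-C
$$
for every finite tuple $z$ of contractions in $N$ and every open neighborhood $\mathcal{O}$ of the law of $(x,z)$. Here $\Gamma_n(\mathcal{O})$ consists of those $x'\in\Rep(d_n)$ with $\|x'_a\|\leq K$ for which the law of $(x',z')$ lies in $\mathcal{O}$ for some tuple $z'$ of contractions. If this is required only for the empty tuple, we say that $x$ has {\it finite entropy}.}
\end{Definition}

This is the rectangular version of finiteness of Voiculescu's free entropy in the presence of $N$ \cite{V2}. We shall use the following standard facts. The letter $C$ denotes constants which do not depend on $n$.
\begin{enumerate}
\item[(a)]
By the Kaplansky density theorem, it suffices to take $z$ from a set which generates $N$ together with the system. In particular, a system of finite entropy has finite entropy in the algebra which it generates. Finite entropy in $N$ implies finite entropy in $N^\omega$, as one sees from representing sequences. For fixed $d_n,K,C$, the laws of systems of finite entropy form a closed set.
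\item[(b)]
Let $N\langle c\rangle$ be obtained by adjoining a circular operator $c$, free from $N$ and scaled so that $\tau(ycy'c^*)=\tau(y)\tau(y')$ for $y,y'\in N$. If bounded tuples of matrices converge in law to a tuple from $N$ and $G$ is standard Gaussian, then the joint law with $G$ converges in probability to the joint law with $c$ \cite{V1,V3}. Moreover, $\|G\|\leq C$ with probability tending to one.
\item[(c)]
If $x$ has finite entropy in $N$, then it has finite entropy in $N\langle c\rangle$. This remains true after adding arrows which carry distinct blocks $F_i(y+c)F_j$, where $y\in N$, or after multiplying operators of the system by non-zero scalars. Indeed, use (b) and Fubini's theorem, noting that on bounded sets a bounded translation or a fixed dilation changes $\gamma_n$ by a factor of at most $e^{Cn^2}$.
\item[(d)]
For a linear map $\Lambda$ between spaces of matrices and any $y$,
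\begin{equation}\label{ball}
\gamma_n\{G:\|\Lambda G-y\|_2\leq\varepsilon\}\leq e^{n^2}\det(1+\varepsilon^{-2}\Lambda^*\Lambda)^{-1}.
\end{equation}
This is Markov's inequality for $\exp(-n^2\varepsilon^{-2}\|\Lambda G-y\|_2^2)$. If $\Lambda$ has $k$ singular values which are at least $\sigma$, the bound is at most $e^{n^2}(\varepsilon/\sigma)^{2k}$.
\item[(e)]
For $0<\varepsilon<1$, the projections of rank $k$ in $M_l(\mathbb{C})$ have an $\varepsilon$-net in the operator norm with at most $(C/\varepsilon)^{2k(l-k)}$ elements, where $C$ is universal \cite{Sz}.
\end{enumerate}

\begin{Example}\label{circ}
{\rm Let $M$ be a Connes-embeddable algebra with separable predual which contains the $F_i$. Let $c_a$ be free circular operators, free from $M$, and let
$$
\zeta_a=\sqrt{v_a}\,F_{t(a)}c_aF_{s(a)},\qquad v_a>0 .
$$
We call $\zeta$ a {\it matricial circular system of type $Q$}. When $d>0$, it is a subfamily of the system $\zeta_{p,q}(u)$ of \cite{L} with covariances $d_pv_{p,q}(u)$, where $v_{p,q}(u)=v_{q,p}(u)$, in the state $\sum_qd_q\Psi_q$. Indeed, both are limits of the same Gaussian blocks \cite[Theorem 4.1]{L}. Embeddability says that the system without arrows has finite entropy in $M$. By (c), the system $x+\zeta$ has finite entropy in $W^*(M,(c_a)_a)$, and so in $W^*(M,\zeta)$, for every system $x$ in $M$.}
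\end{Example}

\begin{Theorem}\label{nec}
Let $Q$ be any quiver. If $x$ has finite entropy in $N$ and $P\in N$ is invariant, then $\dim P\in\E(d)$.
\end{Theorem}
{\it Proof.}
Let $e=\dim P$ and suppose that $\ext_\infty(e,d-e)>\kappa>0$. Choose integer vectors $0\leq e_n\leq d_n$ with $e_n/n\to e$. For large $n$, Lemma \ref{witness} gives $e_n'\hookrightarrow e_n$ with $\langle e'_n,d_n-e_n'\rangle\leq-\kappa n^2$.

Fix $\varepsilon>0$ and take a small neighborhood $\mathcal{O}$ of the law of $(x,P)$. For large $n$, each $x'\in\Gamma_n(\mathcal{O})$ is within $\varepsilon$, in $\|\cdot\|_2$, of a system with an invariant subspace of dimension $e_n$. The latter system also has one of dimension $e'_n$. Thus $\|P'^\perp x'P'\|_2\leq C\varepsilon$ for some $P'$ in a fixed $\varepsilon$-net of graded projections with ranks $e_n'$. By (d) and (e),
$$
\gamma_n(\Gamma_n(\mathcal{O}))\leq e^{Cn^2}\varepsilon^{-2\langle e'_n,d_n-e'_n\rangle}\leq e^{Cn^2}\varepsilon^{2\kappa n^2},
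$$
with $C$ independent of $\varepsilon$. This contradicts finite entropy.
\hfill $\blacksquare$

\section{The linearized equation}

Let $P$ be a graded projection of dimension $e$, and let $f=d-e$. We associate with it the following objects.
\begin{enumerate}
\item
With respect to $1=P+P^\perp$, write
$$
x_a=\begin{pmatrix}U_a&B_a\\ R_a&W_a\end{pmatrix}.
$$
We regard $(U,W)$ and $(U,W,B)$ as systems with the $2r$ projections $P_i,P_i^\perp$. The first one has the type of two disjoint copies of $Q$.
\item
On the tangent space $\mathcal{T}=\bigoplus_iP_i^\perp NP_i$ we have the map
$$
LX=(W_aX-XU_a)_a .
$$
Its adjoint for the inner product $(y\,|\,z)=\tau(z^*y)$, summed over the components, is given by $L^*v=\sum_a(W_a^*v_a-v_aU_a^*)$.
\item
Let $N\otimes N^{\op}$ act by $(y\otimes z)\#X=yXz$. Then $L$ is implemented by the column $\LL$ with entries
$$
\LL_a=W_a\otimes P_{s(a)}-P^\perp_{t(a)}\otimes U_a .
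$$
Over $N\bar\otimes N^{\op}$, this column acts from the projection $\Pi_0=\sum_iP_i^\perp\otimes P_i$ to $\bigoplus_aP^\perp_{t(a)}\otimes P_{s(a)}$. Functions of $\LL^*\LL$ are taken in the corner of $\Pi_0$, and $\Pi\leq\Pi_0$ denotes the kernel projection of $\LL$. Comparing von Neumann dimensions gives
\begin{equation}\label{index}
(\tau\otimes\tau)(\Pi)\geq\langle e,f\rangle,
\end{equation}
with equality if and only if $\LL^*$ is injective.
\item
The map $\xi\mapsto\xi\#c$ into $N\langle c\rangle$ is isometric for $\|\cdot\|_2$, and $\|\xi\#c\|\leq2\tau(1)^{1/2}\|\xi\|$. The last bound follows by writing $c=\ell_1+\ell_2^*$ with $\ell_j^*y\ell_j=\tau(y)$ for $y\in N$. By Kaplansky's theorem, $\xi\#c$ is therefore a bounded operator for all $\xi\in N\bar\otimes N^{\op}$. The same applies to $c^*$. In particular, $(\Pi\xi)\#c$ and $(\Pi\xi)\#c^*$ are tangent vectors annihilated by $L$.
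\item
Let $\xi\mapsto\xi^\circ$ be the flip anti-automorphism $y\otimes z\mapsto z\otimes y$. For $y,z\in N$,
\begin{equation}\label{wick}
\tau\big(y(\xi\#c)z(\xi'\#c^*)\big)=(\tau\otimes\tau)\big((\xi')^\circ(y\otimes z)\xi\big),
\end{equation}
as one checks on elementary tensors.
\end{enumerate}
If a matrix system $(U',W')$ is close in law to $(U,W)$ and $L'=L_{U',W'}$, then the eigenvalue counting measure of $L'^*L'$, divided by $n^2$, is close to the distribution of $\LL^*\LL$. This holds because the trace of the map $X\mapsto yXz$ is ${\rm Tr}(y){\rm Tr}(z)$, and it applies to any tensor with polynomial entries.

The first lemma is a version of Schofield's dimension count \cite{S} for microstates.

\begin{Lemma}\label{dense}
If $Q$ is acyclic, $e\in\E(d)$ and $(U,W)$ has finite entropy, then equality holds in {\rm(\ref{index})}.
\end{Lemma}
{\it Proof.}
We may assume that $(U,W)$ generates $N$. Let $\phi=\Pi\#c$, and let $\rho_i$ be the rank of $\phi_i=\phi P_i$. Since $W_a\phi=\phi U_a$, the kernel of $\phi$ in $P$ is invariant for $U$, and the range projection of $\phi$ is invariant for $W$. Theorem \ref{nec}, applied to $(U,W)$ in $N\langle c\rangle$, gives $e-\rho\in\E(e)$ and $\rho\in\E(f)$. By Lemma \ref{integer} and (\ref{sch}),
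$$
\langle e-\rho,f-\rho\rangle\geq-\ext_\infty(e,f)=0 .
$$
Put $k=(\tau\otimes\tau)(\Pi)$ and
\begin{align*}
k_0&=\sum_i\big(e_if_i-(e-\rho)_i(f-\rho)_i\big),\\
k_1&=\sum_a\big(e_{s(a)}f_{t(a)}-(e-\rho)_{s(a)}(f-\rho)_{t(a)}\big).
\end{align*}
Then $k_0-k_1\leq\langle e,f\rangle$, so it suffices to show that $k+k_1\leq k_0$.

Let $e_n,f_n$ be the dimensions of the microstates of $(U,W)$. Let $\Sigma_n$ be the set of tuples $\psi$ of $f_{n,i}\times e_{n,i}$ matrices $\psi_i$ whose $j$-th singular value is the generalized singular value of $\phi_i$ at $j/n$. Choosing first the ranges and then the maps into them, we see from (e) that $\Sigma_n$ contains an $\varepsilon$-net of at most $(C/\varepsilon)^{2(k_0+o(1))n^2}$ elements.

For $\psi\in\Sigma_n$, the linear map $\Lambda_\psi(U',W')=(W'_a\psi-\psi U'_a)_a$ satisfies
$$
\Lambda_\psi\Lambda_\psi^*(y_a)_a=(y_a\psi^*\psi+\psi\psi^*y_a)_a .
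$$
Fix $\kappa>0$. It follows that there is $\sigma>0$ such that, for large $n$, at least $(k_1-\kappa)n^2$ singular values of each $\Lambda_\psi$ exceed $\sigma$.

Given $0<\varepsilon<1$, choose a real polynomial $g$ with $g(0)=1$ and $\|g(\LL^*\LL)-\Pi\|_2<\varepsilon$. Let $\mathcal{O}$ be a small neighborhood of the law of $(U,W)$ and let $n$ be large. For $(U',W')\in\Gamma_n(\mathcal{O})$, the operator $g(L'^*L')$ has at least $(k-\kappa)n^2$ eigenvalues above $1/2$. Put $\phi'=g(L'^*L')G$, where $G$ is a standard Gaussian tangent vector. By (b), with probability at least $1/2$ the law of $(U',W',\phi')$ is as close as we wish to that of $(U,W,g(\LL^*\LL)\#c)$. The last operator is within $\varepsilon$ of $\phi$ in $\|\cdot\|_2$, and passing to singular values does not increase $L^2$-distances. On this event, therefore, some $\psi$ in the net satisfies
$$
\|\phi'-\psi\|_2\leq C\varepsilon,\qquad\|\Lambda_\psi(U',W')\|_2\leq C\varepsilon .
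$$
For fixed $\psi$, apply (\ref{ball}) to $G$ for the first inequality, and then to $(U',W')$ for the second. Summing over the net gives
$$
\gamma_n(\Gamma_n(\mathcal{O}))\leq e^{Cn^2}\varepsilon^{2(k+k_1-k_0-3\kappa)n^2},
$$
where $C$ may depend on $\kappa$ but not on $\varepsilon$. Finite entropy forces $k+k_1-k_0\leq3\kappa$, and $\kappa$ was arbitrary.
\hfill $\blacksquare$

\begin{Lemma}\label{support}
If $Q$ is acyclic, $e\in\Int\E(d)$ and $(U,W)$ has finite entropy, then the positive operators
$$
I=(\id\otimes\tau)(\Pi),\qquad J=(\tau\otimes\id)(\Pi)
$$
have supports $P^\perp$ and $P$, respectively.
\end{Lemma}
{\it Proof.}
Assume again that $(U,W)$ generates $N$. Add to $Q$ a vertex $0$ and an arrow $0\to i$ for each $i$. The projective representation spanned by the paths from $0$ has dimension $(1,\theta)$, so $\ext((1,\theta),\cdot)=0$. Since
$$
(\delta,e)=\delta(1,\theta)+(0,e-\delta\theta),
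$$
subadditivity and Lemma \ref{region}(3) give $\ext_\infty((\delta,e),(0,f))=0$ for some $\delta>0$.

Work in $(N\oplus\mathbb{C}P_0)\langle c\rangle$, where $\tau(P_0)=\delta$. Extend $U$ by $P_icP_0$ on the new arrows, and $W$ by zero. The extended system has finite entropy by (c). Its column is $\LL$ with the additional entries $-P_i^\perp\otimes P_icP_0$, which have orthogonal ranges. Let $\Lambda$ be their sum. By Lemma \ref{dense}, the common kernel of $\LL$ and $\Lambda$ in $\Pi_0$ has trace $\langle e,f\rangle-\delta|f|$. By (\ref{index}), the rank of $\Lambda\Pi$ is at least $\delta|f|$. Its range projection is therefore the whole of $P^\perp\otimes P_0$.

Let $z$ be the kernel projection of $I$ in $P^\perp$. Then $(z\otimes1)\Pi=0$. Since $\Pi\leq\Pi_0$, the operator $I$ commutes with each $P_i^\perp$, and so $z\otimes1$ commutes with $\Lambda$. Hence $z\otimes P_0=0$ and $z=0$. The statement about $J$ follows by reversing the arrows and replacing $(U,W)$ by $(W^*,U^*)$.
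\hfill $\blacksquare$\\

The next lemma says that the quadratic term of the invariance equation is non-degenerate on the kernel of $L$. Its use of the coarse bimodule is related to the arguments of Hayes \cite{Hay}.

\begin{Lemma}\label{mult}
Let $Q$ be acyclic, let $e\in\Int\E(d)$, and let $(U,W,B)$ have finite entropy. Suppose that operators $v_a\in P_{t(a)}^\perp NP_{s(a)}$ satisfy $L^*v=0$ and
\begin{equation}\label{T}
T:=\Pi^\circ\sum_a(v_a^*\otimes B_a+B_a\otimes v_a^*)\,\Pi=0 .
\end{equation}
Then $v=0$.
\end{Lemma}
{\it Proof.}
Let $\mathcal{A}_0$ be the *-algebra generated by the system $(U,W)$, and let $\mathcal{A}$ be its weak closure. Then $\Pi\in\mathcal{A}\bar\otimes\mathcal{A}^{\op}$. We regard $\mathcal{C}=L^2(\mathcal{A}\bar\otimes\mathcal{A}^{\op})$ as an $\mathcal{A}$-bimodule by left multiplication.

Let $\Theta:L^2(N)\to\mathcal{C}$ be a bounded $\mathcal{A}$-bimodule map. Then $\sum_a\LL_a^*\Theta(v_a)=0$, and Lemma \ref{dense} gives $\Theta(v_a)=0$ for all $a$. Applying this to the bimodule map $y\mapsto(\Theta(y^*)^*)^\circ$, we also get $\Theta(v_a^*)=0$.

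Fix an arrow $a$ and put $E=P_{t(a)}\otimes P^\perp_{s(a)}$. We claim that
\begin{equation}\label{closable}
\sum_b\xi_b\#B_b\mapsto\xi_aE,\qquad\xi_b\in\mathcal{A}_0\otimes\mathcal{A}_0^{\op},
\end{equation}
is a well-defined closable map from a subspace of $L^2(N)$ to $\mathcal{C}$. Otherwise, there is a sequence along which the left side tends to zero and the right side has a non-zero limit. Then there are $\kappa,\sigma>0$ with the following property. For every $\varepsilon>0$, some tuple $(\xi_b)$ satisfies $\|\sum_b\xi_b\#B_b\|_2<\varepsilon$, while the spectral projection of $|\xi_aE|$ for $(\sigma,\infty)$ has trace greater than $\kappa$. Both inequalities pass to microstates. Conditioning on all matrices except the one corresponding to $B_a$, we obtain from (\ref{ball}) that
$$
\gamma_n(\Gamma_n(\mathcal{O}))\leq e^{n^2}(\varepsilon/\sigma)^{2\kappa n^2}
$$
for small $\mathcal{O}$ and large $n$. This contradicts finite entropy and proves the claim.

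Take the closure of (\ref{closable}) and extend it by zero on the orthogonal complement of its domain. We get a closed densely defined operator $\Theta$ whose graph is an $\mathcal{A}$-bimodule. The truncations $\Theta_j=\Theta1_{[0,j]}(|\Theta|)$ are bounded bimodule maps. They annihilate all $v_b^*$, and $\Theta_j(B_b)\to\delta_{a,b}E$.

Left and right multiplications by $\mathcal{A}\bar\otimes\mathcal{A}^{\op}$ on $L^2(N)\otimes L^2(N)$ involve only the bimodule structure of the second factor. They define normal actions on $L^2(N)\otimes\mathcal{C}$ as well, and $\id\otimes\Theta_j$ intertwines these actions. Applying it to (\ref{T}) and letting $j\to\infty$, we obtain $\Pi^\circ(v_a^*\otimes E)\Pi=0$. Now pair the factor $\mathcal{C}$ with $1\otimes1$. The result, which is checked on elementary tensors and extended by separate normality, is
$$
(\tau\otimes\id)\big((P_{s(a)}^\perp\otimes1)\Pi\big)\;v_a^*\;(\id\otimes\tau)\big((1\otimes P_{t(a)})\Pi\big)=0 .
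$$
Since $(P_i^\perp\otimes1)\Pi=(1\otimes P_i)\Pi$, this reads $Jv_a^*I=0$. By Lemma \ref{support}, $v_a=0$.
\hfill $\blacksquare$

\section{Invariant projections in the ultrapower}

From now on $d>0$, and $N$ is a II$_1$ factor with separable predual and normalized trace. We use three properties of $N^\omega$. First, its graded projections lift to sequences of graded projections of the same dimension. Second, it is countably saturated: a limit of laws of uniformly bounded tuples from $N^\omega$, taken jointly with finitely many fixed elements, is realized in $N^\omega$. Third, by Popa's theorem \cite{P}, it contains a circular operator free from any given subalgebra with separable predual.

We need some local formulas at a graded projection $P$.
\begin{enumerate}
\item
For $X\in\mathcal{T}$, the operator $u_X=(1+X-X^*)(1+X^*X+XX^*)^{-1/2}$ is unitary, and $P_X=u_XPu_X^*$ is the projection onto the graph of $X$. We have
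\begin{equation}\label{graph}
P_X=P+X+X^*+XX^*-X^*X+O(\|X\|^3)
\end{equation}
and, for each component of $R=(R_a)_a$,
\begin{equation}\label{ricc}
u_X^*R(P_X)u_X=(1+XX^*)^{-1/2}(R+LX-XBX)(1+X^*X)^{-1/2}.
\end{equation}
\item
Let $H=H^*$ commute with the $F_i$, let $\eta\geq0$, and put
$$
\Phi_\eta(P)=\|R(P)\|_2^2+\eta\,\tau(HP).
$$
By (\ref{graph}) and (\ref{ricc}),
$$
\Phi_\eta(P_X)=\Phi_\eta(P)+2\re(D\,|\,X)+\mathfrak{q}(X)+O(\|X\|^3),
$$
where $D=D(P)=L^*R+\eta P^\perp HP$ and $\mathfrak{q}(X)=\re(\mathcal{H}X\,|\,X)$, with the symmetric real-linear operator
\begin{align*}
\mathcal{H}X={}&L^*LX+\eta(P^\perp HX-XHP)\\
&-\sum_a(B_a^*X^*R_a+R_aX^*B_a^*+XR_a^*R_a+R_aR_a^*X).
\end{align*}
The terms containing $B$ are conjugate-linear in $X$, so
\begin{equation}\label{levi}
\begin{split}
\tfrac12\big(\mathfrak{q}(X)+\mathfrak{q}(iX)\big)={}&\|LX\|_2^2-\|X^*R\|_2^2-\|RX^*\|_2^2\\
&+\eta\,\tau\big(H(XX^*-X^*X)\big).
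\end{split}
\end{equation}
\item
Replacing $x$ by $u_X^*xu_X$ changes $U,W,R$ to first order by $BX+X^*R$, $-XB-RX^*$ and $LX$, respectively. Hence
\begin{equation}\label{grad}
u_X^*D(P_X)u_X=D(P)+\mathcal{H}X+O(\|X\|^2).
\end{equation}
\end{enumerate}

\begin{Definition}
{\rm A {\it minimizer of dimension $e$} is a projection which minimizes $\|R(P)\|_2$ among the graded projections of dimension $e$ in $N^\omega$. A graded projection is {\it generic} if its system $(U,W,B)$ has finite entropy.}
\end{Definition}

Minimizers exist, since every minimizing sequence in $N$ represents one. The following proposition is the central step. Its proof is a volume count of Kac--Rice type.

\begin{Proposition}\label{generic}
Let $x$ have finite entropy in $N$, let $Z$ be a minimizer of dimension $e$, and let $\delta>0$. Then there is a generic minimizer $P$ of dimension $e$ with $\|P-Z\|_2\leq\delta$.
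\end{Proposition}
{\it Proof.}
{\it Step 1: perturbation.}
Take a circular operator $c\in N^\omega$ free from $W^*(N,Z)$, and let $N_1=W^*(N,Z,c)$. This free product is a II$_1$ factor. Put
$$
h_i=F_i(c-2\delta^{-1}Z)F_i,\qquad H=\sum_i(h_i+h_i^*).
$$
By (a) and (c), the system $(x,h)$, which has an additional loop at each vertex, has finite entropy in $N_1$. Fix the corresponding $d_n$ and $K$, and integer vectors $0\leq e_n\leq d_n$ with $e_n/n\to e$.

For $0<\eta\leq1$, let $P$ minimize $\Phi_\eta$ among the graded projections of dimension $e$ in $N_1^\omega$. Since $N_1\subset N^\omega$, we have $\|R(P)\|_2\geq\|R(Z)\|_2$. Therefore
$$
0\geq\tau(H(P-Z))\geq-2\|P-Z\|_2+2\delta^{-1}\|P-Z\|_2^2,
$$
and we get
\begin{equation}\label{near}
\|P-Z\|_2\leq\delta,\qquad\|R(P)\|_2^2\leq\|R(Z)\|_2^2+2\eta\|H\| .
\end{equation}
We shall show that $P$ is generic, with constants independent of $\eta$. This suffices, since a limit point of the laws of $(x,Z,P)$ as $\eta\to0$ is realized in $N^\omega$, and the resulting projection has the required properties by (a) and (\ref{near}).

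Let $\mathcal{O}$ be an open neighborhood of the law of $(U,W,B)$. In the rest of the proof, the constants $C$ are independent of $\eta$, of $\mathcal{O}$ and of the parameter $\varepsilon$ introduced below.

{\it Step 2: nearby projections.}
Choose $\lambda_0$ such that $\|L\|^2\leq\lambda_0$ on $L^2$ for all systems bounded by $K$. Take a real polynomial $g$ with
$$
\tfrac12\leq(\lambda+\eta)^{1/2}g(\lambda)\leq1\qquad\text{for }0\leq\lambda\leq\lambda_0,
$$
and let $S=g(L^*L)$. At the minimum, $D=0$ and $\mathfrak{q}\geq0$. By (\ref{levi}),
$$
0\leq\mathfrak{q}(X)\leq\mathfrak{q}(X)+\mathfrak{q}(iX)\leq C(\|LX\|_2^2+\eta\|X\|_2^2).
$$
Thus the symmetric operator $S\mathcal{H}S$ has norm at most $C$ on the $L^2$-completion of $\mathcal{T}$.

Put $\Delta_n=\exp\big(n^2(\tau\otimes\tau)(\log g(\LL^*\LL))\big)$. After shrinking $\mathcal{O}$, we may assume that
\begin{equation}\label{det}
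e^{-n^2}\Delta_n\leq\det g(L'^*L')\leq e^{n^2}\Delta_n
\end{equation}
on $\Gamma_n(\mathcal{O})$ for large $n$. Here the microstates have dimensions $(e_n,d_n-e_n)$.

Let $c'\in N_1^\omega$ be circular and free from $W^*(N_1,P)$. Put $Y=\sum_iP_i^\perp c'P_i$ and $X=\varepsilon SY$. By (\ref{grad}), for sufficiently small $\varepsilon>0$ the objects computed at $P_X$ satisfy the following conditions:
\begin{enumerate}
\item[(i)] the law of $(U,W,B)$ lies in $\mathcal{O}$,
\item[(ii)] $\|L^*R\|_2<C\eta$,
\item[(iii)] $\|g(L^*L)D\|_2<C\varepsilon$.
\end{enumerate}
Indeed, (ii) follows from $L^*R=D-\eta P^\perp HP$, and the left side of (iii) equals $\varepsilon\|S\mathcal{H}SY\|_2+O(\varepsilon^2)$. We fix $\varepsilon$ so small that the same polynomial expression for $X$ has norm at most $1/2$ whenever the system is bounded by $K$ and $c'$ is replaced by an operator of norm at most $3$.

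Let $\nu_n$ be the invariant probability measure on the manifold of graded matrix projections with ranks $e_n$, and let $m=O(n^2)$ be its complex dimension. Let $\mathcal{Z}_n$ be the set of matrix triples $(x',h',P')$, with $x',h'$ bounded by $K$, which satisfy (i)--(iii). We estimate its measure in two ways.

{\it Step 3: lower bound.}
In a chart $X'\mapsto P'_{X'}$, the Lebesgue density of $\nu_n$ is proportional to $\prod_i\det(1+X_i'^*X_i')^{-d_{n,i}}$. It varies by a factor of at most $e^{Cn^2}$ on the set $\|X'\|\leq1$. This set has $\nu_n$-measure at least $e^{-Cn^2}$ by (e). Its Lebesgue measure is at most $e^{Cn^2}(\pi/n)^m$, by comparison with $\gamma_n$. Hence the density is at least $e^{-Cn^2}(n/\pi)^m$ there.

For infinitely many $n$, there is a set of pairs $(x',h')$ of measure at least $e^{-Cn^2}$ such that, for each of them and a suitable $P'$, the law of $(x',h',P')$ is as close as we wish to that of $(x,h,P)$. Fix such a triple, let $Y'$ be a standard Gaussian tangent vector at $P'$, and put $X'=\varepsilon g(L'^*L')Y'$. By (b) and Step 2, with probability at least $1/2$ we have $\|X'\|\leq1$ and $(x',h',P'_{X'})\in\mathcal{Z}_n$. The density of $X'$ is at most $(n/\pi)^m\varepsilon^{-2m}\det g(L'^*L')^{-2}$. By (\ref{det}) and Fubini's theorem,
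\begin{equation}\label{lower}
(\gamma_n\times\nu_n)(\mathcal{Z}_n)\geq e^{-Cn^2}\varepsilon^{2m}\Delta_n^2
\end{equation}
for infinitely many $n$.

{\it Step 4: upper bound.}
Fix $P'$. Under $\gamma_n$, all blocks of $x'$ and $h'$ with respect to $P'$ are independent and standard Gaussian. Condition on $(U',W',B')\in\Gamma_n(\mathcal{O})$. By (\ref{ball}) applied to $R'$, the probability of (ii) is at most
$$
e^{Cn^2}\eta^{2m}\det(\eta^2+L'^*L')^{-1}.
$$
Next, condition on all blocks except $(P'^\perp h_i'P')_i$, which enters $D$ with the coefficient $\eta$. By (\ref{ball}), the probability of (iii) is at most
$$
e^{Cn^2}(\varepsilon/\eta)^{2m}\det g(L'^*L')^{-2}.
$$
On $[0,\lambda_0]$ we have
$$
g(\lambda)^{-4}\leq16(\lambda+\eta)^2\leq C(\lambda+\eta^2).
$$
The product of the two bounds is therefore at most $e^{Cn^2}\varepsilon^{2m}\det g(L'^*L')^2$. Thus
$$
(\gamma_n\times\nu_n)(\mathcal{Z}_n)\leq e^{Cn^2}\varepsilon^{2m}\Delta_n^2\,\gamma_n(\Gamma_n(\mathcal{O})).
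$$
Together with (\ref{lower}), this gives $\gamma_n(\Gamma_n(\mathcal{O}))\geq e^{-Cn^2}$ for infinitely many $n$, as required.
\hfill $\blacksquare$

\begin{Corollary}\label{ultra}
Let $Q$ be acyclic, let $x$ have finite entropy in $N$, and let $e\in\Int\E(d)$. Then $N^\omega$ contains invariant projections of dimension $e$, and the generic ones are $\|\cdot\|_2$-dense among them.
\end{Corollary}
{\it Proof.}
Let $P$ be a generic minimizer, and let $X=\Pi\#c$, where $c\in N^\omega$ is circular and free from $W^*(N,P)$. Since $LX=0$, formula (\ref{levi}) with $\eta=0$ gives $X^*R_a=0$ for all $a$. By (\ref{wick}), $\|X^*R_a\|_2^2=\tau(R_a^*IR_a)$, so $R=0$ by Lemma \ref{support}. Thus the minimizers are exactly the invariant projections, and density follows from Proposition \ref{generic}.
\hfill $\blacksquare$

\section{Invariant projections in the factor}

To obtain a convergent sequence in $N$, we have to correct an almost invariant projection without moving it far. We first make the rank of its defect small.

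\begin{Proposition}\label{correct}
Let $Q$ be acyclic and let $P\in N^\omega$ be a generic invariant projection of dimension $e\in\Int\E(d)$. Let $(Z_k)$ be a sequence of graded projections of dimension $e$ in $N$ which represents $P$, and let $\delta>0$. Then, for $\omega$-almost all $k$, there is a graded projection $P'\in N^\omega$ of dimension $e$ with
$$
\|P'-Z_k\|_2\leq\delta,\qquad\sum_a\rank R_a(P')\leq\delta .
$$
\end{Proposition}
{\it Proof.}
Suppose that this fails for $\omega$-almost all $k$. By countable saturation, for each such $k$ there is $\lambda_k>0$ such that
\begin{equation}\label{bad}
\sum_a\tau\big(1_{(\lambda_k,\infty)}(|R_a(P')|)\big)>\delta
\end{equation}
for all graded $P'\in N^\omega$ of dimension $e$ with $\|P'-Z_k\|_2\leq\delta$. Put $\eta_k=(\sum_a\|R_a(Z_k)\|_1)^{1/2}$. These numbers are positive and tend to zero along $\omega$. Let $P(k)$ minimize
$$
\Xi_k(P')=\sum_a\tau\big((|R_a(P')|^2+\lambda_k^2)^{1/2}-\lambda_k\big)+\eta_k\|P'-Z_k\|_2^2
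$$
among the graded projections of dimension $e$ in $N^\omega$. Since $\Xi_k(Z_k)\leq\eta_k^2$, we have $\|P(k)-Z_k\|_2^2\leq\eta_k$.

For the moment fix $k$ with $\eta_k\leq\delta^2$, and compute $R,B,L,\Pi$ at $P(k)$. Define the contractions
$$
v_a(k)=R_a(R_a^*R_a+\lambda_k^2)^{-1/2}.
$$
By (\ref{bad}), $\|v(k)\|_2^2\geq\delta/2$. The outer factors in (\ref{ricc}) are contractions, so they do not increase singular values. Minimality and (\ref{graph}) therefore give
\begin{align*}
0\leq{}&\re(LX-XBX\,|\,v(k))-2\eta_k\tau\big(Z_k(X+X^*+XX^*-X^*X)\big)\\
&+O(\|LX-XBX\|^2+\|X\|^3)
\end{align*}
as the tangent vector $X$ tends to zero. The terms of first order show that $\|L^*v(k)\|_2\leq4\eta_k$. If $LX=0$, we add the inequalities for $X$ and $-X$ and then vary the phase of $X$. This gives
$$
|(XBX\,|\,v(k))|\leq2\eta_k\|X\|_2^2 .
$$
Polarize this inequality and insert $X=(\Pi\xi)\#c$ and $X'=\Pi\#c^*$. Here $\xi$ is any tensor over $W^*(N,P(k))$, and $c\in N^\omega$ is circular and free from that algebra. Let $T(k)$ be the tensor defined in (\ref{T}) from $P(k)$ and $v(k)$. By (\ref{wick}),
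$$
|(\tau\otimes\tau)(T(k)\xi)|=|(XBX'+X'BX\,|\,v(k))|\leq C\eta_k\|\xi\|_2,
$$
with an absolute constant $C$. Hence $\|T(k)\|_2\leq C\eta_k$.

The sequences $P(k)$ and $v(k)$ define elements $\widetilde P$ and $v$ of $(N^\omega)^\omega$. The pair $(x,\widetilde P)$ has the law of $(x,P)$, so $\widetilde P$ is generic. From now on, symbols without $k$ refer to $\widetilde P$. We have $v\neq0$ and $L^*v=0$.

It remains to pass to the limit in the kernel projections. Let $g_j(\lambda)=(1-\lambda/\lambda_0)^j$, where $\lambda_0>0$ bounds all $\|\LL(k)\|^2$. By (\ref{index}) and Lemma \ref{dense},
\begin{align*}
\lim_{k\to\omega}\|g_j(\LL(k)^*\LL(k))-\Pi(k)\|_2^2
&\leq\lim_{k\to\omega}(\tau\otimes\tau)\big(g_j(\LL(k)^*\LL(k))\big)-\langle e,f\rangle\\
&=(\tau\otimes\tau)\big(g_j(\LL^*\LL)-\Pi\big),
\end{align*}
and this tends to zero as $j\to\infty$. We can thus replace the kernel projections by polynomials with an arbitrarily small error, which shows that $\|T\|_2=\lim_{k\to\omega}\|T(k)\|_2=0$. This contradicts Lemma \ref{mult}.
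\hfill $\blacksquare$

\begin{Theorem}\label{main}
Let $Q$ be an acyclic quiver, and let $x$ be a system of type $Q$ and dimension $d>0$ which has finite entropy in a {\rm II}$_1$ factor $N$ with separable predual. Then
$$
\Int\E(d)\subseteq\{\dim P:P\in N\ \text{is invariant for }x\}\subseteq\E(d).
$$
In particular, the closure of the middle set is $\E(d)$.
\end{Theorem}
{\it Proof.}
In view of Theorem \ref{nec} and Lemma \ref{region}(2), only the first inclusion has to be proved. Let $e\in\Int\E(d)$ and choose $0<\delta<1$ with $e-2\delta\theta\in\E(d)$. For $j\geq0$ put
$$
e^{(j)}=e-2^{-j}\delta\theta,\qquad\delta_j=2^{-j-1}\delta .
$$
Then $e^{(j+1)}=e^{(j)}+\delta_j\theta$, and $e^{(j)}\in\Int\E(d)$ by Lemma \ref{region}(1).

We construct generic invariant projections $P^{(j)}\in N^\omega$ and graded projections $Z^{(j)}\in N$, both of dimension $e^{(j)}$. Corollary \ref{ultra} provides $P^{(0)}$. Given $P^{(j)}$, choose a term $Z^{(j)}$ of its representing sequence for which the conclusion of Proposition \ref{correct} holds with $\delta_j$, and for which
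$$
\|R(Z^{(j)})\|_2\leq\delta_j,\qquad\|Z^{(j)}-Z^{(j-1)}\|_2\leq\|P^{(j)}-Z^{(j-1)}\|_2+\delta_j .
$$
The last condition is omitted for $j=0$. Each of these conditions holds for $\omega$-almost all terms.

Lemma \ref{enlarge} enlarges the projection given by Proposition \ref{correct} to an invariant projection of dimension $e^{(j+1)}$ in $N^\omega$. By Corollary \ref{ultra}, there is a generic invariant projection $P^{(j+1)}$ of this dimension within $\delta_j$ of it. Thus
$$
\|P^{(j+1)}-Z^{(j)}\|_2\leq2\delta_j+(\delta_j|\theta|)^{1/2}.
$$
These bounds are summable, so $(Z^{(j)})$ converges in $\|\cdot\|_2$. Its limit is an invariant projection of dimension $e$ in $N$.
\hfill $\blacksquare$

\begin{Corollary}
Let $\zeta$ be a matricial circular system of acyclic type $Q$ and dimension $d>0$. Suppose that $Q$ is connected, has at least two arrows, and
$$
d_i\leq\sum_{s(a)=i}d_{t(a)}+\sum_{t(a)=i}d_{s(a)}\qquad\text{for all } i .
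$$
Then the conclusion of Theorem \ref{main} holds in the algebra generated by $\zeta$.
\end{Corollary}
{\it Proof.}
By a theorem of Hartglass, stated in \cite[Section 1]{H}, these conditions ensure that the system generates an interpolated free group factor. It has finite entropy there by Example \ref{circ}.
\hfill $\blacksquare$

\section{Arbitrary systems and circular operators}

Every system in an embeddable factor acquires finite entropy after an arbitrarily small circular perturbation. This allows us to remove the entropy assumption from the approximate form of Theorem \ref{main}, and to admit oriented cycles.

\begin{Theorem}\label{arb}
Let $Q$ be any quiver, and let $x$ be any system of type $Q$ and dimension $d>0$ in a Connes-embeddable {\rm II}$_1$ factor $M$ with separable predual.
\begin{enumerate}
\item Every $e\in\E(d)$ is the dimension of an invariant projection in $M^\omega$. If $x$ has finite entropy in $M$, no other dimensions occur.
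\item If $Q$ is acyclic, $e\in\Int\E(d)$ and $\varepsilon>0$, then there is a graded projection $P\in M$ of dimension $e$ with $\|P^\perp x_aP\|\leq\varepsilon$ for all $a$.
\end{enumerate}
\end{Theorem}
{\it Proof.}
First let $Q$ be acyclic. Realize the operators $c_a$ of Example \ref{circ} in $M^\omega$, and apply Theorem \ref{main} to $x+\varepsilon\zeta$ in the factor $W^*(M,(c_a)_a)$. For $e\in\Int\E(d)$, we obtain a graded projection in $M^\omega$ of dimension $e$ whose defect for $x$ is $O(\varepsilon)$. Countable saturation and Lemma \ref{region}(2) give the first assertion of (1).

For general $Q$, consider the acyclic quiver with vertices $i^-,i^+$ and arrows $s(a)^-\to t(a)^+$ and $i^-\to i^+$. A system of type $Q$ gives a system of this type, with identities on the arrows $i^-\to i^+$. For matrix systems $U,W$, this operation preserves the index and the dimension of the kernel of $L_{U,W}$. Hence $e\in\E(d)$ implies $\frac12(e,e)\in\E(\frac12(d,d))$ for the new quiver. The acyclic case, applied in $M_2(M)$, gives graded projections $P^-\leq P^+$ in $M^\omega$, both of dimension $e$, with $(1-P^+)x_aP^-=0$. They have the same trace and so they coincide. The last assertion of (1) follows from (a) and Theorem \ref{nec}.

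To prove (2), choose $\delta>0$ with $e-\delta\theta\in\E(d)$. By (1), there is a graded projection in $M$ of this dimension with $\|R\|_2^2\leq\varepsilon^2\delta$. Subtract $R_a1_{[0,\varepsilon]}(|R_a|)$ from each $x_a$. The remaining defects have total rank at most $\delta$, and Lemma \ref{enlarge} gives a projection of dimension $e$ which is invariant for the modified system.
\hfill $\blacksquare$\\

For the Kronecker quiver, with $m$ arrows $1\to2$, the relevant dimension vectors were computed by Reineke in his work on dimension expanders.

\begin{Corollary}\label{kron}
Let $m\geq2$ and $0<\alpha,\beta<1$, and put
$$
\kappa=\alpha(1-\alpha)+\beta(1-\beta)-m\alpha\beta .
$$
\begin{enumerate}
\item Let $c_1,\ldots,c_m$ be free circular operators. If $\kappa>0$, there are projections $p,q\in W^*(c_1,\ldots,c_m)$ of traces $\alpha,\beta$ such that $pc_jq=0$ for all $j$. If $\kappa<0$, there are no such projections, even in the ultrapower.
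\item Let $y_1,\ldots,y_m$ belong to a Connes-embeddable {\rm II}$_1$ factor $M$ with separable predual. If $\kappa>0$ and $\varepsilon>0$, there are projections $p,q\in M$ of traces $\alpha,\beta$ such that $\|py_jq\|\leq\varepsilon$ for all $j$.
\end{enumerate}
\end{Corollary}
{\it Proof.}
The operators $c_j\otimes e_{2,1}$ form a system of Kronecker type and dimension $d=(\frac12,\frac12)$ in $N=M_2(W^*(c_1,\ldots,c_m))$. The factor $N$ is generated by this system and the matrix unit $1\otimes e_{2,1}$, which are modeled by Gaussian blocks and an identity block. Hence the system has finite entropy in $N$.

The equations $pc_jq=0$ say that $q\oplus(1-p)$ is invariant. Its dimension is $e=\frac12(\beta,1-\alpha)$, and $4\langle e,d-e\rangle=\kappa$. By \cite[Proposition 3.4]{R}, an integer vector $0\leq e'\leq(n,n)$ satisfies $e'\hookrightarrow(n,n)$ if and only if $\langle e',(n,n)-e'\rangle\geq0$. By Lemma \ref{integer}, $e\in\Int\E(d)$ if $\kappa>0$, and $e\notin\E(d)$ if $\kappa<0$. Now (1) follows from Theorems \ref{main} and \ref{arb}(1), and (2) follows from Theorem \ref{arb}(2) applied in $M_2(M)$.
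\hfill $\blacksquare$

\begin{Remark}
{\rm We conclude with two comments.
\begin{enumerate}
\item
The ultrapower in Theorem \ref{arb}(1) cannot be replaced by $M$. For one loop, $\E(1)=[0,1]$, whereas the hyperfinite II$_1$ factor contains operators without non-trivial invariant projections \cite{O}.
\item
Our results have a consequence for the Gaussian blocks themselves. Suppose that their limit generates a II$_1$ factor, and let $e\in\E(d)$ and $\varepsilon>0$. By Theorem \ref{arb}(1) and Kaplansky's theorem, there is a single *-polynomial in the blocks and the $F_i$, independent of $n$, with the following property. With probability tending to one, its value is within $\varepsilon$, in $\|\cdot\|_2$, of a graded projection $P$ with ranks $ne+o(n)$ and $\|R(P)\|_2\leq\varepsilon$.
\end{enumerate}}
\end{Remark}

\end{document}
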